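# Minimax multi-step subsampling for functional composite quantile regression under a reading budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling probabilities for functional composite quantile regression are computed from every curve, so the whole data set is read before anything is sampled. We charge for each noisy evaluation of a curve and ask how accurately the slope can be estimated with an expected total of $B$ evaluations, requested in $r$ steps. We assume bounded curves whose covariance decays polynomially in a known basis, a Sobolev slope shared by $K$ conditional quantiles, and a Hölder conditional error distribution. We prove a lower bound on the integrated mean squared error for all adaptive, response-dependent schemes and all estimators. For known smoothness, an explicit algorithm attains it up to a constant whenever $K$ is at most the optimal number of basis functions. The number of steps enters the rate through the exponent $1/(2^r-1)$. Consequently, no fixed number of steps is optimal for every smoothness, and additional quantile levels can reduce the cost by a power of $K$. For errors independent of the curve, one step is rate optimal without any moment or density assumption.

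## 1 Introduction

The functional linear model relates a scalar response to a random curve through a slope function. Hall & Horowitz (2007) found the minimax rate for the slope in mean regression. Kato (2012) found it in quantile regression with densely observed, noise-free curves, and left measurement error for future work. Composite quantile regression (CQR), due to Zou & Yuan (2008), fits one slope at $K$ quantile levels and needs no error moments.

For massive data, Wang, Zhu & Ma (2018) proposed drawing a pilot sample and then a second sample whose probabilities minimize an asymptotic variance. This two-step method was carried to quantile regression by Wang & Ma (2021), to functional models by Liu et al. (2023) and Yan et al. (2023), and to functional CQR by Pan, Yuan & Wang (2024), whose paper is our starting point. Their probabilities are optimized for one weighted estimator, and they involve the basis coefficients of all $N$ curves. Two questions remain. How much of the data has to be read at all? Are two steps the right number?

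We answer both in a model where the unit of cost is one noisy value of one curve. Let $d$ be the smoothness of the slope, $a$ the decay exponent of the covariance, and $\alpha$ the smoothness of the conditional error distribution function. Put $\gamma=(2d+a)/(2\alpha)$. Under conditions (C1)–(C5) below, with enough curves and $K\le M$, an integrated mean squared error (IMSE) of order $M^{-2d}$ costs

$$
M^{2d+a+1}\Big\{M^{a}+\big(M^{\gamma}/K\big)^{1/(2^r-1)}\Big\}\tag{1.1}
$$

readings in $r$ steps. The upper and lower bounds agree up to constants. The lower bound lets the scheme see all responses for free, choose curves and time points adaptively, and use any estimator.

The closest result for functional data is that of Yan & Yao (2026). They determine the minimax prediction rate in mean regression with a preassigned number of noisy points per curve, and their rate corresponds to the term $M^a$ in (1.1). The second term comes from the jumps of the quantile score. Learning from a few attributes per example was studied by Cesa-Bianchi et al. (2011), and Bullins et al. (2016) showed that the absolute loss is harder there than the squared loss.

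Our algorithm draws on scalar threshold problems. In nested simulation, Gordy & Juneja (2010) studied equal allocation, Broadie et al. (2011) concentrated effort near the threshold, and Giles & Haji-Ali (2019) combined this with multilevel Monte Carlo. Wang et al. (2022) and the preprint arXiv:2612.41514 compare nonsequential with fully sequential sampling for functionals of a scalar latent distribution. We also use the randomized telescoping of Rhee & Glynn (2015), the Poisson product estimator (see Beskos et al., 2006), and residual screening in the spirit of Portnoy & Koenker (1997). Our batch sizes have the form of the grids for batched bandits in Perchet et al. (2016). To our knowledge, the dependence on $r$ and $K$ in (1.1) is new, as is the information inequality behind it (Lemma A.5).

Section 2 gives the model, the theorems and the algorithm. Section 3 determines the number of steps needed and states the limits of the results. All proofs are in the Appendix.

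## 2 Methodology

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)$, where

$$
y=\langle x,\beta\rangle+\varepsilon,\qquad P(\varepsilon\le b_{0k}\mid x)=\tau_k=\frac{k}{K+1},\quad k=1,\dots,K,\tag{2.1}
$$

and $\langle x,\beta\rangle=\int_0^1x(t)\beta(t)\,dt$. Thus the $K$ conditional quantiles fitted by CQR share a slope, while the error law may otherwise depend on $x$. The case $K=1$ is functional median regression.

### 2.1 Subsampling schemes and conditions

A *reading* of curve $i$ at time $t$ returns $x_i(t)+e$, where $e$ is a fresh measurement error. A scheme knows all responses and may randomize.

- An *$r$-step scheme* submits $r$ successive finite lists of pairs $(i,t)$. Each list may depend on everything seen earlier.
- An *$r$-visit scheme* submits any number of successive lists, but each curve appears in at most $r$ of them. Every $r$-step scheme is an $r$-visit scheme.
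- A scheme has *budget $B$* if its expected number of readings is at most $B$ under every law in the class considered.

Fix an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$ with $\phi_1\equiv1$ and $\sup_t\sum_{j\le M}\phi_j(t)^2=O(M)$. The Fourier basis and periodic spline wavelets qualify. Fix $a>1$, $d>1/2$, $\alpha\ge1$ and a sufficiently large constant $C_0$. Write $\|h\|_a^2=\sum_j j^{-a}\langle h,\phi_j\rangle^2$ and $\mathcal K=\{k:1/3\le\tau_k\le2/3\}$. Then $|\mathcal K|\asymp K$, and $\operatorname{av}_k$ denotes the average over $\mathcal K$.

The class $\mathcal P_K$ consists of the laws satisfying (2.1) and the following conditions.

**(C1)** $\|x\|_2\le C_0$ a.s., and $C_0^{-1}\|h\|_a^2\le\operatorname{Var}\langle x,h\rangle\le E\langle x,h\rangle^2\le C_0\|h\|_a^2$ for all $h$.

**(C2)** $E\{\langle x,h\rangle^2\sum_{j\le M}j^a\langle x,\phi_j\rangle^2\}\le C_0M\|h\|_a^2$ for all $h$ and $M$.

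**(C3)** $\beta\in\Theta=\{\theta:\sum_jj^{2d}\langle\theta,\phi_j\rangle^2\le C_0^2\}$.

**(C4)** The conditional distribution function $F(\cdot\mid x)$ of $\varepsilon$ has a density $f(\cdot\mid x)\le C_0$. With $p=\lceil\alpha\rceil-1$, we have $|F^{(p)}(u\mid x)-F^{(p)}(u'\mid x)|\le C_0|u-u'|^{\alpha-p}$. For $k\in\mathcal K$, $|b_{0k}|\le C_0$, and $f(u\mid x)\ge1/C_0$ when $|u-b_{0k}|\le1/C_0$.

**(C5)** The measurement errors are i.i.d. and independent of everything else, with mean zero and variance at most one.

The covariance bounds in (C1) are a link condition as in Cardot & Johannes (2010). The covariance is unknown, and the $\phi_j$ need not be its eigenfunctions. Up to the value of $C_0$, (C2) follows from (C1) and either $E\langle x,h\rangle^4\lesssim\|h\|_a^4$ or the pathwise bound $\sum_{j\le M}j^a\langle x,\phi_j\rangle^2\lesssim M$. In (C4), $\alpha=1$ means a bounded density and $\alpha=2$ a Lipschitz density. No moment of $\varepsilon$ is assumed.

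### 2.2 The minimax IMSE

Let $\mathrm{IMSE}(\hat\beta)=E\|\hat\beta-\beta\|_2^2$, $\eta_r=1/(2^r-1)$ and $\gamma=(2d+a)/(2\alpha)$. Define

$$
M_*=\min\Big\{N^{\frac1{2d+a+1}},\ B^{\frac1{2d+2a+1}},\ \big(BK^{\eta_r}\big)^{\frac1{2d+a+1+\gamma\eta_r}}\Big\}.\tag{2.2}
$$

**Theorem 2.1.** *Fix $r\ge1$. There are constants $c,C>0$, depending only on $a,d,\alpha,r,C_0$ and the basis, such that the following hold for all $N,B,K\ge1$.*

*(i) For every $r$-visit scheme with budget $B$ and every estimator,*
$$\sup_{\mathcal P_K}\mathrm{IMSE}(\hat\beta)\ge cM_*^{-2d}.$$
*With no limit on the number of visits, the same bound holds after deleting the third entry of (2.2).*

*(ii) If $K\le M_*$, then Algorithm 1 below is an $r$-step scheme with budget $B$, and its estimator satisfies*
$$\sup_{\mathcal P_K}\mathrm{IMSE}(\hat\beta)\le CM_*^{-2d}.$$

The lower bounds already hold for standard normal measurement errors.

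Pan et al. (2024) take the error distribution to be the same for all curves, so that all quantiles share the slope. In that model the third entry of (2.2) disappears, even without (C4).

**Theorem 2.2.** *Let $\mathcal P_\infty$ consist of the laws with $y=\langle x,\beta\rangle+\varepsilon$ that satisfy (C1)–(C3) and (C5), with $\varepsilon$ independent of $x$ and $P(|\varepsilon|\le C_0)\ge3/4$. The minimax IMSE over $\mathcal P_\infty$, among all schemes with budget $B\ge1$, is of order*

$$N^{-2d/(2d+a+1)}+B^{-2d/(2d+2a+1)}.$$

*A one-step scheme attains this order.*

### 2.3 Subsampling based estimator

The CQR score involves the indicators $I(R\le b_k)$, where $R=y-\langle x,\theta\rangle$. We split a smoothed indicator into frequency bands and estimate each band without bias. All readings $(T_l,W_l)$ are taken at independent uniform times $T_l$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put

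$$\Psi(w)=\frac12+\frac1\pi\int_0^1\chi(u)\frac{\sin uw}{u}\,du.$$

Then $\Psi(-\infty)=0$, and $\Psi'$ is a Schwartz function with integral one whose moments of positive order vanish. Let $\chi_0=\chi$, and let $\chi_s(u)=\chi(u)-\chi(2u)$ for $s\ge1$. For $\nu=2^s$, take $P\sim\mathrm{Poisson}(\nu^2)$ readings and set

$$
H_s(b,\theta)=\frac1\pi\int_0^1\frac{\chi_s(u)}{u}\operatorname{Im}\Big[e^{\mathrm iu\nu(b-y)}\prod_{l=1}^P\Big\{1+\frac{\mathrm iuW_l\theta(T_l)}{\nu}\Big\}\Big]du.\tag{2.3}
$$

By Lemma A.2, $\frac12+\sum_{s=0}^LH_s(b,\theta)$ is unbiased for $\Psi\{2^L(b-R)\}$. The bands $s\ge1$ are subsampled. If band $s$ has inclusion indicator $I_s$ and inclusion probability $\pi_s$, put

$$
g_k=\frac12-\tau_k+H_0(b_k,\theta)+\sum_{s=1}^L\frac{I_s}{\pi_s}H_s(b_k,\theta).\tag{2.4}
$$

From $m$ further readings of the same curve, form

$$
\hat x=\sum_{j\le M}j^a\Big\{\frac1m\sum_{l=1}^mW_l\phi_j(T_l)\Big\}\phi_j.\tag{2.5}
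$$

The parameter is $z=(\theta,(b_k)_{k\in\mathcal K})$, with the Hilbert norm $\|z\|^2=\|\theta\|_a^2+\operatorname{av}_kb_k^2$. Let $\Theta_M=\Theta\cap\operatorname{span}(\phi_1,\dots,\phi_M)$, and let $\Pi$ be the projection onto the convex set

$$\mathcal Z=\big\{z:\ \theta\in\Theta_M,\ |b_k|\le C_0,\ b_{k+1}-b_k\ge1/\{C_0(K+1)\}\big\}.$$

One curve supplies the estimated composite score

$$G(z)=\big((\operatorname{av}_kg_k)\,\hat x,\ (g_k)_{k\in\mathcal K}\big).$$

### 2.4 Optimal subsampling probabilities

Let $M=\lceil M_*\rceil$, $\delta=M^{-d-a/2}$ and $\omega=\max(K,M^\gamma)$. With $\kappa_q=1-2^{-q}$, define

$$
\omega_q=K(\omega/K)^{\kappa_q/\kappa_r},\quad 0\le q\le r,\qquad\text{so that}\qquad\omega_{q+1}^2/\omega_q=\omega(\omega/K)^{\eta_r}.\tag{2.6}
$$

Put $\delta_0=1$, $\delta_\ell=1/\omega_\ell$ for $0<\ell<r$, and $\delta_r=\delta$. Fix $r$ disjoint groups of curves, where group $\ell$ has size $n_\ell=\lfloor c_1M\delta_\ell^{-2}\rfloor$. Group $\ell$ is completed at step $\ell$ and yields an estimate $\hat z_\ell=(\hat\theta_\ell,(\hat b_{\ell k})_k)$, which serves as a pilot for the later groups.

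Each curve in group $\ell$ has one *task* for each $s=1,\dots,L=\lfloor\log_2\omega_\ell\rfloor$. For this task write

$$
\nu=2^s,\quad\nu_0=\min(K,\nu),\quad\nu_q=\nu_0(\nu/\nu_0)^{\kappa_q/\kappa_\ell},\quad p_s=\min\Big\{1,\frac{(L-s+1)^2}{\nu_0\nu}\Big\}.
$$

Each task has its own uniform random number $\upsilon$ and its own readings. It is *active* at step $q\le\ell$ if $\upsilon\le\pi_{sq}$, where $\pi_{s1}=p_s$.

**Algorithm 1** ($r$-step subsampling). Choose any $\hat z_0\in\mathcal Z$. For $q=1,\dots,r$, do the following.

- **Read.** In group $q$, every active task takes the Poisson batch in (2.3). Every curve in that group also takes a batch for $H_0$ and $m=\lceil M^a\rceil$ readings for $\hat x$. In groups $\ell>q$, every active task takes $\lceil\nu_q^2\rceil$ screening readings.

- **Estimate.** In group $q$, use (2.4) with $\pi_s=\pi_{sq}$ and $I_s=I(\upsilon\le\pi_{sq})$. Start at $z_0=\hat z_{q-1}$ and pass once through the group:
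$$z_{t+1}=\Pi\Big\{z_t-\frac{2}{\mu(t+t_0)}G_{t+1}(z_t)\Big\},\qquad t_0=c_2M\delta_{q-1}^{-2}.$$
Set $\hat z_q=z_{n_q}$.

- **Update.** For each active task in a later group, let $\bar w$ be the average of $W_l\hat\theta_q(T_l)$ over its new screening readings. Set
$$\varrho_q=\min_{k\in\mathcal K}|y-\bar w-\hat b_{qk}|,\qquad\pi_{s,q+1}=\min\Big\{\pi_{sq},\ \frac{p_s}{(1+\nu_q\varrho_q)^2}\Big\}.\tag{2.7}$$

The output is $\hat\beta=\hat\theta_r$. The constant $\mu$ comes from Lemma A.3, $c_1$ is sufficiently small and $c_2$ is sufficiently large. None of them depends on $N$, $B$ or $K$.

Rule (2.7) spends further readings on curves whose residual cannot yet be placed on one side of a fitted quantile.

## 3 The number of steps needed

Both corollaries follow from Theorem 2.1 by comparing the entries of (2.2).

**Corollary 3.1.** *Fix $K$, and let $B\to\infty$ with $N\ge B$. Over $\mathcal P_K$, the minimax IMSE of $r$-step schemes is of order*
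$$B^{-2d/\{2d+a+1+\max(a,\gamma\eta_r)\}}.$$
*It has the same order as that of unrestricted sequential schemes if and only if*
$$r\ge\log_2\Big(1+\frac{2d+a}{2a\alpha}\Big).$$

**Corollary 3.2.** *Let $M=N^{1/(2d+a+1)}$ and $K\le M$. Over $\mathcal P_K$, an average of order $M^a+(M^\gamma/K)^{\eta_r}$ readings per curve is necessary and sufficient for an $r$-step scheme to attain the full-data rate $N^{-2d/(2d+a+1)}$.*

For fixed $K$, two steps are therefore rate optimal exactly when $d\le a(3\alpha-1/2)$. For smoother slopes, every two-step scheme loses a power of $B$, whatever its probabilities and estimator. The table evaluates the corollaries for $a=2$, $d=6$, $\alpha=1$ and fixed $K$.

| Steps | Minimax IMSE | Readings per curve for the full-data rate |
|---|---|---|
| 1 | $B^{-6/11}$ | $N^{7/15}$ |
| 2 | $B^{-9/13}$ | $N^{7/45}$ |
| 3 or more | $B^{-12/17}$ | $N^{2/15}$ |

The results have four limits.

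- For finite $K>M_*$, we prove the lower bound but not its attainment.
- The tuning uses $a,d,\alpha$ and $C_0$.
- The upper bounds cover exact readings, but the lower bounds use noisy ones. Exact readings may permit faster rates.
- The budget counts readings, not arithmetic operations.

## Appendix

Constants $c,C$ depend only on $a,d,\alpha,r,C_0$ and the basis. Constants $C'$ may also depend on $c_1$ and $c_2$.

Cauchy–Schwarz on dyadic blocks of indices gives $\sup_{\theta\in\Theta}\|\theta\|_\infty\le C$, because $d>1/2$. Hence $v=E\{W^2\theta(T)^2\mid x\}\le C$ for $\theta\in\Theta$. For $h$ in the span of $\phi_1,\dots,\phi_M$, (2.5) gives

$$
E(\langle\hat x,h\rangle_a\mid x)=\langle x,h\rangle,\qquad E(\|\hat x\|_a^2\mid x)\le\sum_{j\le M}j^a\langle x,\phi_j\rangle^2+\frac{CM^{a+1}}m.\tag{A.1}
$$

Write $\Delta_k(z)=b_k+\langle x,\theta\rangle$. Splitting $E\Delta_k^2$ into variance and squared mean and using (C1), we get

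$$\operatorname{av}_kE\Delta_k(z)^2\asymp\|z\|^2.\tag{A.2}$$

Let $\beta^M$ be the projection of $\beta$ on the first $M$ basis functions, and let $z^*=(\beta^M,(b_{0k})_k)$. Then $\|\beta-\beta^M\|_a\le C_0M^{-d-a/2}$, and $z^*\in\mathcal Z$ by (C3) and (C4). For $\theta\in\Theta_M$,

$$\|\theta-\beta\|_2^2\le M^a\|\theta-\beta^M\|_a^2+C_0^2M^{-2d}.\tag{A.3}$$

We need five lemmas. The first is the standard recursion for stochastic approximation.

**Lemma A.1.** *Let $z_{t+1}=\Pi[z_t-2G_{t+1}/\{\mu(t+t_0)\}]$, where $\Pi$ projects onto a closed convex set containing $z^*$. Put $d_t=E\|z_t-z^*\|^2$. Suppose that*
$$E\langle G_{t+1},z_t-z^*\rangle\ge\mu d_t-\rho,\qquad E\|G_{t+1}\|^2\le v_0+v_1d_t,$$
*with $\rho,v_0,v_1\ge0$ and $t_0\ge\max(2,2v_1/\mu^2)$. Then*
$$d_t\le\frac{\max(t_0d_0,\,4v_0/\mu^2)}{t+t_0}+\frac{2\rho}\mu.$$

***The proof of Lemma A.1.*** Put $u=t+t_0$. Projection does not increase the distance to $z^*$, so
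$$d_{t+1}\le(1-2/u)d_t+4\rho/(\mu u)+4v_0/(\mu u)^2.$$
The claim follows by induction from $(u-1)/u^2\le1/(u+1)$. ∎

**Lemma A.2.** *Let $\theta\in\Theta$ and $R=y-\langle x,\theta\rangle$. Conditionally on $(x,y)$, $H_0$ has mean $\Psi(b-R)-1/2$ and second moment at most $C$. For $s\ge1$ and $\nu=2^s$,*
$$E(H_s\mid x,y)=\Psi\{\nu(b-R)\}-\Psi\{\nu(b-R)/2\},\qquad E(H_s^2\mid x,y)\le C(1+\nu|b-R|)^{-6}.$$

***The proof of Lemma A.2.*** Let $\mathcal E(u)$ be the expression in square brackets in (2.3). For i.i.d. integrable $A_l$, we have $E\prod_{l\le P}A_l=\exp\{\nu^2(EA_1-1)\}$. Hence, given $(x,y)$,

$$E\,\mathcal E(u)=e^{\mathrm iu\nu(b-R)},\qquad E\,\mathcal E(u)\overline{\mathcal E(u')}=e^{\mathrm i(u-u')\nu(b-R)}e^{uu'v}.$$

The first identity gives the means. The second gives $\operatorname{Var}\mathcal E(u)=e^{u^2v}-1\le Cu^2$ on $[0,1]$. This justifies exchanging the integrals, and it bounds the variance of $H_0$ by Minkowski's inequality. For $s\ge1$,

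$$E(H_s^2\mid x,y)\le\frac1{\pi^2}\int_0^1\!\!\int_0^1\frac{\chi_s(u)\chi_s(u')}{uu'}e^{uu'v}e^{\mathrm i(u-u')\nu(b-R)}\,du\,du'.$$

The amplitude is smooth and supported in $[1/4,1]^2$, with derivatives bounded uniformly in $v\le C$. Six integrations by parts in $u$ give the stated decay. ∎

**Lemma A.3.** *Let $K\le M$. Consider a curve in group $\ell$, and condition on $\hat z_1,\dots,\hat z_{\ell-1}$. There is a constant $\mu>0$ such that, for every $z\in\mathcal Z$,*

$$E\langle G(z),z-z^*\rangle\ge\mu\|z-z^*\|^2-C(\omega_\ell^{-2\alpha}+\delta^2),\tag{A.4}$$

$$E\|G(z)\|^2\le CM\Big\{1+\sum_{q=1}^{\ell-1}\omega_q^2\|z-\hat z_q\|^2\Big\}.\tag{A.5}$$

*The expected number of readings of this curve is at most $C\{M^a+(\omega_\ell/K)^{\eta_\ell}\}$.*

***The proof of Lemma A.3.*** The pilots depend only on earlier groups, so they are independent of this curve. Regard all potential batches as drawn in advance, whether or not they are read. Then every $\pi_{sq}$ is defined. Given $(x,y)$, different tasks are independent. Within a task, $H_s$ is conditionally independent of $(I_s,\pi_s)$, and $I_s$ has mean $\pi_s$ given $(x,y)$ and the screening batches.

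*Mean.* By Lemma A.2, $E(g_k\mid x,y)=\Psi\{2^L(b_k-R)\}-\tau_k$. Taking the expectation over $\varepsilon$ convolves $F(\cdot\mid x)$ with $2^L\Psi'(2^L\cdot)$. By Taylor's formula and the vanishing moments, this changes $F$ by at most $C\omega_\ell^{-\alpha}$. Therefore

$$E(g_k\mid x)=F\{b_{0k}+\Delta_k(z-z^*)\mid x\}-\tau_k+O\big(\omega_\ell^{-\alpha}+|\langle x,\beta-\beta^M\rangle|\big).$$

The variable $\Delta=\Delta_k(z-z^*)$ is bounded, so (C4) gives $\Delta\{F(b_{0k}+\Delta\mid x)-\tau_k\}\ge c\Delta^2$. By (A.1),
$$E\langle G(z),z-z^*\rangle=\operatorname{av}_kE\{g_k\Delta_k(z-z^*)\}.$$
Now (A.2) and Young's inequality give (A.4).

*Second moment.* Fix $s\ge1$ and put

$$w_k=(1+\nu|b_k-R|)^{-2},\qquad A_k=1+\sum_{q=1}^{\ell-1}\omega_q^2\Delta_k(z-\hat z_q)^2,\qquad\bar A=\operatorname{av}_kA_k.$$

For every $k\in\mathcal K$,
$$\varrho_q\le|b_k-R|+|\Delta_k(z-\hat z_q)|+|\bar w-\langle x,\hat\theta_q\rangle|.$$
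The last term has conditional second moment at most $C/\nu_q^2$. The definitions give $\nu_q\le\min(\nu,\omega_q)$. Hence (2.7) yields
$$E(\pi_s^{-1}\mid x,y)\le Cp_s^{-1}w_k^{-1}A_k.$$
Together with Lemma A.2, this shows that $\tilde H_{sk}=I_s\pi_s^{-1}H_s(b_k,\theta)$ satisfies
$$E(\tilde H_{sk}^2\mid x,y)\le Cp_s^{-1}w_k^2A_k.$$
By the inequalities of Minkowski and Cauchy–Schwarz,
$$E\{(\operatorname{av}_k\tilde H_{sk})^2\mid x,y\}\le Cp_s^{-1}(\operatorname{av}_kw_k)(\operatorname{av}_kw_kA_k).$$

The $b_k$ are $c/K$-separated, so $\operatorname{av}_kw_k\le C(K^{-1}+\nu^{-1})\le C/\nu_0$. The density bound gives $E(w_k\mid x)\le C/\nu$. Thus

$$E\{(\operatorname{av}_k\tilde H_{sk})^2\mid x\}\le\frac{C\bar A}{p_s\nu_0\nu},\qquad\operatorname{av}_kE(\tilde H_{sk}^2\mid x)\le\frac{CK\bar A}{p_s\nu_0\nu}.$$

Moreover,
$$\sum_s(p_s\nu_0\nu)^{-1}\le\sum_s\{2^{-s}+(L-s+1)^{-2}\}\le C.$$
Given $(x,y)$, the mean of $g_k$ is bounded and variances add over $s$. It follows that
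$$E\{(\operatorname{av}_kg_k)^2\mid x\}\le C\bar A,\qquad\operatorname{av}_kE(g_k^2\mid x)\le CK\bar A.$$
Given $x$, the vector $\hat x$ is independent of the $g_k$. So (A.1) gives

$$E\|G(z)\|^2\le CE\Big[\bar A\Big\{M+K+\sum_{j\le M}j^a\langle x,\phi_j\rangle^2\Big\}\Big].$$

Conditions (C1), (C2) and $K\le M$ now give (A.5).

*Cost.* Given $x$ and a potential screening batch, $y$ has density at most $C_0$. Therefore
$$E(1+\nu_q\varrho_q)^{-2}\le\min(1,CK/\nu_q)\le C\nu_0/\nu_q.$$
A task is thus active at step $q+1$ with probability at most $Cp_s\nu_0/\nu_q$, and this also holds for $q=0$. Since $\nu_{q+1}^2/\nu_q=\nu(\nu/\nu_0)^{\eta_\ell}$, its expected cost is at most

$$Cp_s\nu_0\nu(\nu/\nu_0)^{\eta_\ell}\le C(L-s+1)^2\{1+(2^s/K)^{\eta_\ell}\}.$$

The sum over $s$ is at most $C\{L^3+(\omega_\ell/K)^{\eta_\ell}\}$, and $L^3\le CM^a$. The batches for $H_0$ and $\hat x$ cost at most $CM^a$. ∎

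For the lower bounds, a *unit* is a latent variable that determines $(x_i,y_i)$. Let $\mathcal F$ contain everything the scheme sees, including its random numbers. We may enlarge $\mathcal F$ by disclosing functions of individual units, either at the start or at a unit's first visit. This can only increase the Kullback–Leibler divergence.

**Lemma A.4.** *Under $P_\pm$, let the units be i.i.d. with law $(1\pm h)p_0$, where $|h|\le1/2$, and let the measurement errors be standard normal. Let $E^{(i)}$ be the expectation when unit $i$ has law $p_0$ and the others have law $(1+h)p_0$. Put $\bar h_i=E^{(i)}(h_i\mid\mathcal F)$. Then, for every scheme that stops almost surely,*
$$\mathrm{KL}(P_+|_{\mathcal F},P_-|_{\mathcal F})\le C\sum_iE^{(i)}\bar h_i^2.$$
*Also, $E^{(i)}A\le2E_+A$ for every $A\ge0$.*

***The proof of Lemma A.4.*** The choices of the scheme depend only on past observations. So the units are independent given $\mathcal F$, and the posterior of each is its prior updated by its own data. The likelihood ratio on $\mathcal F$ is therefore $\prod_iL_i$, where

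$$L_i=E_+\Big(\frac{1-h_i}{1+h_i}\,\Big|\,\mathcal F\Big)=\frac{1-\bar h_i}{1+\bar h_i}\in[1/3,3].$$

Since $E_+L_i=1$, we have $-E_+\log L_i\le CE_+(L_i-1)^2\le CE_+\bar h_i^2$. Both claims follow because $dP_+/dP^{(i)}=1+h_i\in[1/2,3/2]$. ∎

The next lemma bounds the information per reading that $r$ visits can extract from one curve. Let $F_0$ and $f_0$ be the standard Cauchy distribution function and density, so that $|f_0'/f_0|\le1$. The quantiles $b_{0k}=F_0^{-1}(\tau_k)$ are $\pi/(K+1)$-separated. Let $g(u)=\cos^2(\pi u/2)$ on $[-1,1]$.

**Lemma A.5.** *Let $\omega\ge2(K+1)$ and $\mathcal I=\bigcup_{k=1}^K[b_{0k}-1/\omega,\,b_{0k}+1/\omega]$. Let $D$ be smooth and vanish outside $\mathcal I$, with $|D|\le C\epsilon f_0$ and $|D'|\le C\epsilon\omega f_0$.*

*Let $U\sim g$, $\zeta\sim f_0$ and $e_1,e_2,\ldots\sim N(0,1)$ be independent. Put $y=U+\zeta$ and $W_l=U+e_l$. Let $0=m_0\le m_1\le\dots\le m_r=m$ be integers such that $m_{q+1}$ is measurable with respect to $\mathcal F_q=\sigma(y,W_1,\dots,W_{m_q})$, and $m=0$ if $m_1=0$. Then*

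$$E\Big[I(m\ge1)\,\Big\{E\Big(\frac{D'(\zeta)}{f_0(\zeta)}\,\Big|\,\mathcal F_r\Big)\Big\}^2\Big]\le C\epsilon^2(K/\omega)^{\eta_r}Em.\tag{A.6}$$

***The proof of Lemma A.5.*** Put $Z=I(\zeta\in\mathcal I)$ and $S_n=e_1+\dots+e_n$. Given $(U,\zeta)$, each $m_q$ is a stopping time for $(S_n)$. Optional stopping at $m_q\wedge\lfloor n\rfloor$ gives, for real $n>0$,

$$E\{ZS_{m_q}^2I(m_q\le n)\}\le E\{Z\min(m_q,n)\}.\tag{A.7}$$

Given $\mathcal F_q$, the density of $U$ is proportional to $g(u)f_0(y-u)\mathcal L(u)$, where $\mathcal L(u)=\exp\{-\sum_{l\le m_q}(W_l-u)^2/2\}$. The factor $f_0(y-u)$ varies by a ratio of at most $e^2$ over $[-1,1]$.

*Step 1: a pathwise bound on the posterior.* We show that

$$Q_q:=E(Z\mid\mathcal F_q)\le C_1\big(K+\sqrt{m_q}+|S_{m_q}|\big)/\omega.\tag{A.8}$$

It suffices to work with the log-concave density $\tilde g\propto g\mathcal L$. Suppose $m_q\ge1$. Let $\bar W$ be the mean of the readings and $u_0$ the point of $[-1,1]$ nearest to it. Put
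$$\Lambda=1+\sqrt{m_q}+m_q|\bar W-u_0|\le1+\sqrt{m_q}+|S_{m_q}|.$$
For $u\in[-1,1]$ and $w=|u-u_0|$,
$$\mathcal L(u)/\mathcal L(u_0)=\exp\{-m_qw^2/2-m_q|\bar W-u_0|w\}.$$
This ratio is at most $e^{5/2-\Lambda w}$, and it is at least $e^{-3/2}$ when $w\le1/\Lambda$.

Put $A=(1-|u_0|+1/\Lambda)^2\mathcal L(u_0)$. Since $g(u)\asymp(1-|u|)^2$, we obtain $\sup g\mathcal L\le CA$ and $\int g\mathcal L\ge cA/\Lambda$. Thus $\sup\tilde g\le C\Lambda$. If $m_q=0$, then $\sup\tilde g=1$.

The set $y-\mathcal I$ consists of intervals of length $2/\omega$, separated by gaps of length at least $c/K$. On all but at most three of these intervals, unimodality bounds $\tilde g$ by its average over the adjacent gap on the side of the mode. The total mass of the intervals is therefore at most $C(\sup\tilde g+K)/\omega$. This proves (A.8).

*Step 2: induction over visits.* Define $\omega_q$ by (2.6), and put
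$$\Phi_q=E\{Z\min(1,m_q/\omega_q^2)\}.$$
Then $\Phi_0=0$. Let $\mathcal A_q=\{Q_q>3C_1\omega_q/\omega\}$, an event in $\mathcal F_q$. Since $K\le\omega_q$, (A.8) shows that on $\mathcal A_q$ either $m_q>\omega_q^2$, or $m_q\le\omega_q^2$ and $|S_{m_q}|>\omega_q$. By (A.7) and Markov's inequality, $E\{ZI(\mathcal A_q)\}\le2\Phi_q$.

On the complement of $\mathcal A_q$, we use that $m_{q+1}$ is $\mathcal F_q$-measurable:

$$\Phi_{q+1}\le2\Phi_q+\frac{E\{Q_qI(\mathcal A_q^c)m_{q+1}\}}{\omega_{q+1}^2}\le2\Phi_q+\frac{3C_1\omega_q}{\omega\,\omega_{q+1}^2}Em.$$

By (2.6), the last term equals $3C_1\omega^{-2}(K/\omega)^{\eta_r}Em$. Iterating, and using $\omega_r=\omega$, we get

$$E\{Z\min(m,\omega^2)\}\le3C_12^r(K/\omega)^{\eta_r}Em.\tag{A.9}$$

*Step 3: the information.* Let $\bar h$ be the conditional expectation in (A.6). Directly, $|\bar h|\le C\epsilon\omega E(Z\mid\mathcal F_r)$. Also $g(\pm1)=0$ and $(\mathcal L'/\mathcal L)(U)=S_m$, so integration by parts gives

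$$|\bar h|=\frac{|\int D(y-u)(g\mathcal L)'(u)\,du|}{\int f_0(y-u)(g\mathcal L)(u)\,du}\le C\epsilon\,E\big\{Z\,|(g'/g)(U)+S_m|\ \big|\ \mathcal F_r\big\}.$$

Use the direct bound on $\{m>\omega^2\}$ and this one on $\{1\le m\le\omega^2\}$. By Jensen's inequality and (A.7), the left side of (A.6) is at most

$$C\epsilon^2\big[E\{I(m_1\ge1)Z\,(g'/g)(U)^2\}+E\{Z\min(m,\omega^2)\}\big].$$

Given $y$, the density of $U$ is at most $Cg$. We have $g'^2/g\le\pi^2$, and $\mathcal I$ has length $2K/\omega$. So the first expectation is at most $C(K/\omega)P(m_1\ge1)\le C(K/\omega)^{\eta_r}Em$. The second is bounded by (A.9). ∎

### The proofs of the theorems

***The proof of Theorem 2.1(ii).*** Since $K\le M$, $d+a/2>1$ and $\alpha\ge1$, we have $\omega\le1/\delta$. Hence $\delta\le\delta_\ell$ and $\omega_\ell^{-\alpha}\le\delta_\ell$ for $1\le\ell\le r$.

The groups use at most $rc_1M^{2d+a+1}\le Cc_1N$ curves. By (2.6),
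$$\omega_\ell(\omega_\ell/K)^{\eta_\ell}=\omega(\omega/K)^{\eta_r}.$$
It follows that $\delta_\ell^{-2}(\omega_\ell/K)^{\eta_\ell}\le\delta^{-2}(\omega/K)^{\eta_r}$ for every $\ell\ge1$. By Lemma A.3 and (2.2), the expected number of readings is at most

$$Cc_1M^{2d+a+1}\{M^a+(M^\gamma/K)^{\eta_r}\}\le Cc_1B.$$

A small $c_1$ meets both constraints.

We prove $E\|\hat z_\ell-z^*\|^2\le C'\delta_\ell^2$ by induction on $\ell$. It holds for $\ell=0$ because $\mathcal Z$ is bounded. Given the pilots, the curves of group $\ell$ and their batches are i.i.d. Lemma A.3 therefore applies at each iterate, conditionally on the preceding curves. With the induction hypothesis, it verifies the assumptions of Lemma A.1 with

$$\rho=C\delta_\ell^2,\qquad v_0=C'M,\qquad v_1=CM\delta_{\ell-1}^{-2}.$$

A large $c_2$ gives the required lower bound on $t_0$. Also $t_0d_0\le C'M$. Thus
$$E\|\hat z_\ell-z^*\|^2\le C'M/(n_\ell+1)+C\delta_\ell^2\le C'\delta_\ell^2.$$
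Taking $\ell=r$ and using (A.3) gives $\mathrm{IMSE}(\hat\beta)\le C'M^{-2d}$. ∎

***The proof of Theorem 2.1(i).*** Take standard normal measurement errors. For an integer $M\ge1$ and a small constant $c_0$, put $\epsilon=c_0M^{-d-a/2}$. For $\sigma\in\{-1,1\}^{\{M+1,\dots,2M\}}$, let

$$\beta_\sigma=\phi_1+\epsilon M^{-1/2}\sum_{j=M+1}^{2M}\sigma_jj^{a/2}\phi_j\in\Theta.$$

We construct laws with these slopes. Let $P_\sigma$ be the resulting law of the observations, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Suppose that

$$\sum_j\mathrm{KL}(P_\sigma,P_{\sigma^j})\le M/2\quad\text{for every }\sigma.\tag{A.10}$$

By the inequalities of Pinsker and Jensen, the average total variation distance between neighbours is then at most $1/2$. Any estimate of the signs therefore has average error probability at least $1/4$. This is Assouad's argument, and it gives
$$\max_\sigma\mathrm{IMSE}(\hat\beta)\ge\epsilon^2M^a/4=c_0^2M^{-2d}/4.$$

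Below, the $\xi_j$ are independent fair signs. For the part of a random series with $j>2M$, we fix any jointly measurable version.

*The first two entries of (2.2).* Let $x=\sum_jj^{-a/2}\xi_j\phi_j$, and let $\varepsilon\sim f_0$ be independent of $x$. For large $C_0$, these laws belong to every $\mathcal P_K$ and to $\mathcal P_\infty$.

Fix $\sigma$ and $j$, and disclose all signs other than the $j$th in every unit. Let $p_0$ be the average of the unit laws under $\sigma$ and $\sigma^j$. Under $p_0$, the sign $\xi_j$ is independent of $y$ and of the other signs. The two laws are $(1\pm\xi_jh')p_0$, where $h'$ is a function of $y$ and the other signs. Since $|f_0'/f_0|\le1$, we have $|h'|\le\epsilon M^{-1/2}$.

For unit $i$, sum over its readings to define
$$A_i=j^{-a}\sum\phi_j(t)^2,\qquad A_i'=j^{-a/2}\sum\phi_j(t)e.$$
Under $E^{(i)}$, the posterior mean of $\xi_{ij}$ is $\tanh(\xi_{ij}A_i+A_i')$. Its square is at most $\min(1,\,2A_i+2A_i'^2)$. The martingale isometry gives $E^{(i)}A_i'^2=E^{(i)}A_i$. Apply Lemma A.4, sum over $j$, and use $\sum_{j\le2M}\phi_j(t)^2\le CM$. This yields

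$$\sum_j\mathrm{KL}(P_\sigma,P_{\sigma^j})\le C\epsilon^2\min(N,M^{-a}B).$$

For small $c_0$, (A.10) holds when $M$ is the ceiling of either of the first two entries of (2.2). No limit on the number of visits was used.

*The third entry.* Call it $M_3$, and put $M=\lceil M_3\rceil$ and $\omega=M^\gamma$. If $\omega<2(K+1)$, then
$$B=M_3^{2d+a+1}(M_3^\gamma/K)^{\eta_r}\le4M_3^{2d+a+1}.$$
The second entry is then at most $4M_3$, and the bound just proved suffices. So assume $\omega\ge2(K+1)$.

Let $U\sim g$, let $V$ be a fair sign, and let $J$ be uniform on $\{M+1,\dots,2M\}$. Take them independent of each other and of the $\xi_j$. Put

$$x=U\phi_1+V\sqrt M\,J^{-a/2}\phi_J+\sum_{j\ge2,\ j\notin(M,2M]}j^{-a/2}\xi_j\phi_j.$$

This curve is centred and bounded in $L^2$. Its covariance is diagonal, with entries $\operatorname{Var}U$ and $j^{-a}$ for $j\ge2$. Also $\sum_{j\le M'}j^a\langle x,\phi_j\rangle^2\le2M'$ for every $M'$. Thus (C1) and (C2) hold, and $\langle x,\beta_\sigma\rangle=U+\epsilon\sigma_JV$.

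With $b_{0k}=F_0^{-1}(\tau_k)$, let $\lambda_k$ be the affine function such that
$$\lambda_k(b_{0k}\pm\epsilon)=\pm\{F_0(b_{0k}\pm\epsilon)-\tau_k\}.$$
Both values equal $\epsilon f_0(b_{0k})\{1+O(\epsilon)\}$, so the slope of $\lambda_k$ is $O\{\epsilon f_0(b_{0k})\}$. Define

$$D(u)=-\sum_{k=1}^K\lambda_k(u)\,\chi\{\omega(u-b_{0k})\}.$$

The summands have disjoint supports contained in $\mathcal I$, and $|D^{(l)}|\le C\epsilon\omega^lf_0$ for $0\le l\le\lceil\alpha\rceil$. Since $\epsilon\omega\le\epsilon\omega^\alpha=c_0$, a small $c_0$ gives $|D'|\le f_0/2$. It also bounds the $\alpha$-Hölder seminorm of $D$ by a constant.

Set $y=U+\zeta$, where $\zeta$ has conditional distribution function $F_0+\sigma_JVD$ given $(U,V,J,\xi)$. Then $\varepsilon=\zeta-\epsilon\sigma_JV$. Because $\epsilon\omega\le1/2$, on the event $\sigma_JV=\pm1$ we have

$$P(\varepsilon\le b_{0k}\mid x)=F_0(b_{0k}\pm\epsilon)\pm D(b_{0k}\pm\epsilon)=\tau_k,\qquad k=1,\dots,K.$$

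The bounds on $D$ give (C4). Hence these laws belong to $\mathcal P_K$.

Fix $\sigma$ and $j$. Apply Lemma A.4 with $p_0$ the average of the two unit laws and
$$h=I(J=j)\,\sigma_jV\,D'(\zeta)/f_0(\zeta).$$
Disclose $J$ and $\xi$ for every unit, and disclose $V$ at the unit's first visit. If $J_i\ne j$, then $\bar h_i=0$. Under $E^{(i)}$ and given $J_i=j$, the variables $U_i,V_i,\zeta_i,\xi_i$ are independent, with $\zeta_i\sim f_0$. So $\bar h_i=0$ also when the unit is never visited, because $V_i$ is then still a fair sign.

For a visited unit, subtracting the disclosed terms turns each reading into $U_i+e$. Condition on $V_i$, $\xi_i$, the random numbers of the scheme, and all other units with their measurement errors. The scheme then acts on unit $i$ as in Lemma A.5, with $m_q$ the number of readings in its first $q$ visits. Let $m^{(i)}$ be its total number of readings. Lemmas A.5 and A.4 give

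$$E^{(i)}\bar h_i^2\le C\epsilon^2(K/\omega)^{\eta_r}E_\sigma\{m^{(i)}I(J_i=j)\}.$$

Summing over $i$ and $j$, we obtain

$$\sum_j\mathrm{KL}(P_\sigma,P_{\sigma^j})\le Cc_0^2M^{-2d-a-\gamma\eta_r}K^{\eta_r}B\le Cc_0^2M.$$

For small $c_0$ this is (A.10), and the proof is complete. ∎

***The proof of Theorem 2.2.*** The first construction in the preceding proof lies in $\mathcal P_\infty$ and gives the lower bound.

For the upper bound, take $n=\min(N,\lfloor B/2\rfloor)$ curves. If $n<3$, use $\hat\beta=0$. Otherwise read each curve at $2m$ uniform times, where $m=\lfloor B/(2n)\rfloor$, so that $nm\ge B/4$. We use a characteristic function identity of the kind familiar from repeated measurements (Schennach, 2004).

Put $S=\langle x,\beta\rangle$, $\varphi(u)=Ee^{\mathrm iuS}$, $\psi(u)=Ee^{\mathrm iuy}$ and $u_0=1/(4C_0^2)$. Since $|S|\le C_0^2$, for $0\le u\le u_0$ we have
$$\operatorname{Re}\psi(u)\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac14,\qquad|\arg\varphi(u)|\le\tfrac14,\qquad\cos\tfrac14\le|\varphi(u)|\le1.$$
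Define the bounded functions

$$w_1(t)=\frac12\operatorname{Re}\int_0^{u_0}\frac{e^{\mathrm iut}}{\psi(u)^2}\,du,\qquad w_2(t)=\operatorname{Im}\frac{e^{\mathrm iu_0t}}{\psi(u_0)}.$$

Let $(x',y')$ be an independent copy of $(x,y)$, with $S'=\langle x',\beta\rangle$, and put $\tilde x=x-x'$. The characteristic function of $\varepsilon$ cancels in

$$E\{w_1(y+y')\mid x,x'\}=\frac12\operatorname{Re}\int_0^{u_0}\frac{e^{\mathrm iu(S+S')}}{\varphi(u)^2}\,du\in[u_0/4,\,u_0].\tag{A.11}$$

Direct differentiation gives

$$\frac d{du}\frac{E(xe^{\mathrm iuS})}{\varphi(u)}=\frac{\mathrm i}2\,\frac{E\{\tilde x\langle\tilde x,\beta\rangle e^{\mathrm iu(S+S')}\}}{\varphi(u)^2}.$$

Integrate over $[0,u_0]$, take imaginary parts, and use $Ew_2(y)=0$. The result is

$$E\big[\tilde x\{\langle\tilde x,\beta\rangle w_1(y+y')-w_2(y)\}\big]=0.\tag{A.12}$$

Estimate $\psi$ by the empirical characteristic function of $\lfloor n/3\rfloor$ responses, projected pointwise onto the half-plane $\{\operatorname{Re}\ge1/4\}$. The plug-in functions $\hat w_1,\hat w_2$ are bounded and satisfy $E\|\hat w_l-w_l\|_\infty^2\le C/n$.

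Form $\lfloor n/3\rfloor$ pairs from the other curves. For each curve, use $m$ readings to compute $\hat x$ in (2.5). Let $\hat S(\theta)$ be the average of $W\theta(T)$ over its other $m$ readings. For a pair, put

$$G(\theta)=(\hat x-\hat x')\big[\{\hat S(\theta)-\hat S'(\theta)\}\hat w_1(y+y')-\hat w_2(y)\big].$$

Condition on $\hat w_1,\hat w_2$, and let $\theta\in\Theta_M$. Then (A.1), (A.11), (A.12), (C1) and Young's inequality give, for a constant $\mu>0$,

$$E\langle G(\theta),\theta-\beta^M\rangle_a\ge\mu\|\theta-\beta^M\|_a^2-CM^{-2d-a}-C\sum_{l=1}^2\|\hat w_l-w_l\|_\infty^2,$$

$$E\|G(\theta)\|_a^2\le C(M+M^{a+1}/m).$$

Run the recursion of Lemma A.1 on $\Theta_M$, in the norm $\|\cdot\|_a$ and with $t_0=2$. Its last iterate satisfies

$$E\|\hat\beta-\beta^M\|_a^2\le C\Big(\frac Mn+\frac{M^{a+1}}{nm}+M^{-2d-a}\Big).$$

Choose $M=\lceil\min\{n^{1/(2d+a+1)},(nm)^{1/(2d+2a+1)}\}\rceil$. By (A.3), the IMSE is at most $CM^{-2d}$, which is of the stated order. ∎
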